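# A (2+ε)-Approximation for Unimodal Stochastic Dynamic Programs with Scalar State and Fixed-Dimensional Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex stochastic dynamic programs with a scalar state admit a fully polynomial-time approximation scheme. We ask what can be guaranteed if the nonnegative costs are only unimodal, with known minimizers. We consider finite-horizon problems with an integer state, explicitly listed random outcomes that may be modulated by a Markov chain, and integer actions of fixed dimension $k$ that enter through a totally unimodular matrix. First, we compute a policy whose cost is within a factor $2+\epsilon$ of the optimum, in deterministic time polynomial in the input size and $1/\epsilon$. Second, we show that approximating the optimal value within any constant below $2-2/(\max\{k,3\}+1)$ is PSPACE-hard. Thus, unless P = PSPACE, no constant below 2 can be achieved for all $k$, and the threshold for scalar actions lies between $3/2$ and $2$. The hardness result holds for linear transitions with Markov-modulated outcomes, and for monotone transitions with independent outcomes.

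**Key words.** dynamic programming, approximation algorithms, unimodal functions, total unimodularity, PSPACE-hardness

**AMS subject classifications.** 90C39, 68W25, 68Q17

## 1. Introduction

We study a stochastic dynamic program (DP) that manages one resource over $T$ periods. In period $t$ a controller observes the resource level $I_t$ and selects an action $x_t$. A random outcome $D_t$ is then revealed, the cost $g_t(I_t,x_t,D_t)$ is paid, and the level becomes $f_t(I_t,x_t,D_t)$. A terminal cost is paid at the end, and the goal is to minimize the expected total cost. Levels and actions are written in binary, so there are too many of them to tabulate Bellman's recursion.

Halman et al. [6] give a fully polynomial-time approximation scheme (FPTAS) for *convex DPs*. In these problems the costs are sums of nonnegative univariate convex functions, and the transition is $a(d)I+b(d)x+c(d)$, with integer coefficients and $b(d)\in\{-1,0,1\}$. Halman, Nannicini, and Orlin [9] give a faster scheme. They also discuss Markov-modulated outcomes and vector actions with totally unimodular (TU) constraints.

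The basic tool of these papers, the $K$-approximation set, is defined for every *unimodal* function [9, Def. 2.4]. Yet [9, sect. 2.2] points out that the guarantees of the scheme are lost on nonconvex costs. This suggests our question: *how well can these DPs be approximated if "convex" is replaced by "unimodal"?* Two examples of such problems follow.

1. *Unreliable suppliers.* A warehouse orders from two capacitated suppliers, each of which delivers all or nothing. Ordering costs are arbitrary nondecreasing functions, so they may include fixed charges and per-truck fees. Holding and shortage costs are arbitrary nondecreasing functions of the surplus and the shortfall.
2. *Hitting a target.* We minimize the probability that the final level differs from a prescribed value. The terminal cost is an indicator function, which is unimodal.

The difficulty is that expectation destroys unimodality. On $\{0,1,2\}$, the average of $\mathbf 1[I\ne0]$ and $\mathbf 1[I\ne2]$ takes the values $\frac12,1,\frac12$. Restoring unimodality can therefore cost a factor 2 in a single stage, and the usual analysis multiplies such losses over the stages.

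We show that the factor 2 is paid only once. For every fixed action dimension $k$, Theorem 3.3 gives a policy whose cost from any initial level $I$ is at most
$$(1+\epsilon)\Big(z(I)+\min_J z(J)\Big),$$
where $z$ is the optimal value function of the first stage. In particular, the algorithm is an FPTAS whenever some initial level has optimal cost zero.

We then show that the constant 2 cannot be lowered uniformly in $k$ unless P = PSPACE. By Theorem 4.1, every constant factor below
$$\rho_k:=\frac{2r}{r+1},\qquad r:=\max\{k,3\},$$
is PSPACE-hard to achieve, already for hitting a target. For $k=1$ the hard instances can be taken to be Markov-modulated convex DPs with one exception: their terminal cost is $\mathbf 1[I\neq0]$. With terminal cost $|I|$ they would admit an FPTAS.

Section 2 defines the model, section 3 gives the algorithm, and section 4 gives the reduction. Section 5 states what remains open. The proofs are in Appendix A.

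### 1.1. Literature review

$K$-approximation sets originate in [7]. They were developed for convex and monotone DPs in [6, 9], and for convex DPs with continuous vector actions in [8]. These frameworks rely on a shape that the Bellman recursion preserves.

Nonconvex costs have also been treated for particular inventory dynamics. There are FPTASs for deterministic lot-sizing with monotone costs [2], and for stochastic lot-sizing with monotone procurement costs and linear holding, backlogging, and disposal costs [10]. Levi and Shi [12] give constant-factor policies for lot-sizing with setup costs, and Feinberg and Liang [4] study optimal policies under quasiconvex inventory costs. We do not improve on these results for their own models. For general unimodal DPs we know of no earlier constant-factor guarantee, even when $k=1$.

Several of our ingredients have precedents. Charging errors to increases of a lower bound is the idea of the local-ratio method [1]. Condon et al. [3] use interactive proofs to show that stochastic optimization problems are PSPACE-hard to approximate. Haase and Kiefer [5] prove PSPACE-hardness for acyclic Markov decision processes with an accumulated integer cost.

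In our setting the controller can always interpolate between two discrete choices, and the main work of the reduction is to penalize this. Like [13, 16], we repeatedly replace a claim by a randomly chosen simpler claim. One step merges random pairs of points, as in Kingman's coalescent [11].

## 2. Preliminaries

### 2.1. Definitions

We write $[l,\dots,u]$ for a finite contiguous interval of integers. Logarithms are to base 2. A function $\psi$ on such an interval is *unimodal* if
$$\psi(y)\le\max\{\psi(y'),\psi(y'')\}\qquad\text{whenever } y'\le y\le y''.$$
Equivalently, it is nonincreasing up to a minimizer and nondecreasing afterwards. If $\psi$ is unimodal, $\tau$ is monotone, and $\chi$ is nondecreasing, then $\chi\circ\psi\circ\tau$ is unimodal.

To allow Markov modulation, each stage $t=1,\dots,T+1$ has an explicit list of *nodes*, which are the observable states of the modulating chain. The nodes of stage $T+1$ are *terminal*.

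**Definition 2.1.** A *unimodal DP with action dimension $k$* has a contiguous interval $\mathcal S_v$ of levels at each node $v$, and a unimodal cost $g_v:\mathcal S_v\to[0,\dots,U]$ at each terminal node. Each other node $v$ has the following data.

(i) A list of affine forms $\ell_j(I,x)=a_jI+b_j\cdot x+c_j$ with integer coefficients, and contiguous intervals $\mathcal R_j$. The matrix with rows $b_j$ is TU and has rank $k$. The action set
$$\mathcal A_v(I)=\{x\in\mathbb Z^k:\ \ell_j(I,x)\in\mathcal R_j\text{ for all }j\}$$
is nonempty for every $I\in\mathcal S_v$.

(ii) A list of outcomes $d$. Each has a rational probability $p_d$, a successor node $v_d$ in the next stage, an index $j(d)$, and a monotone map $\tau_d:\mathcal R_{j(d)}\to\mathcal S_{v_d}$. The next level is $f_v(I,x,d)=\tau_d(\ell_{j(d)}(I,x))$.

(iii) A cost $g_v(I,x,d)=\sum_j\varphi_{j,d}(\ell_j(I,x))$, where each $\varphi_{j,d}:\mathcal R_j\to[0,\dots,U]$ is unimodal.

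The DP is *linear* if every $\tau_d$ is the identity. It is *independent* if every stage has one node.

All numbers, including $U$, are given in binary. The cost functions and the maps $\tau_d$ are given by polynomial-time oracles, and a minimizer of each univariate cost function is part of the input.

The optimal value functions satisfy $z_v=g_v$ at terminal nodes, and otherwise
$$z_v(I)=\min_{x\in\mathcal A_v(I)}\sum_dp_d\big[g_v(I,x,d)+z_{v_d}(f_v(I,x,d))\big].\tag{2.1}$$
We write $z^*$ for the optimal value at the given initial node and level.

For $k=1$, total unimodularity means $b_j\in\{-1,0,1\}$. A convex DP in the sense of [9, Def. 2.2] with integer costs is thus a linear, independent unimodal DP, with forms $I$, $x$, $I\pm x$, and the transition functions. The first example of section 1 uses the forms $x_1$, $x_2$, $I$, $I+x_1$, $I+x_2$, and $I+x_1+x_2$. The maps $\tau_d$ can express lost sales, overflow, and rounded interest.

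We use two standard facts [15, Chap. 19]. A polytope defined by a TU matrix with integer upper and lower bounds on its rows has integer vertices. A 0–1 matrix whose ones are consecutive in each row is TU.

### 2.2. Limitations of unimodal DPs

Let $w_1,\dots,w_T,W$ be positive integers forming an instance of Subset Sum. Take initial level 0 and terminal cost $\mathbf 1[I\ne W]$.

Unimodality cannot be relaxed to allow two local minima. With $x\in[0,\dots,w_t]$, transition $I+x$, and cost $\mathbf 1[x\notin\{0,w_t\}]$, it is NP-hard to decide whether $z^*=0$. The same holds if total unimodularity is dropped: use $x\in\{0,1\}$ and transition $I+w_tx$.

There is no FPTAS unless P = NP, even for linear, independent DPs with $k=1$. Take $x\in[0,\dots,w_t]$, transition $I+x$, and two equally likely costs $2\cdot\mathbf 1[x\ne0]$ and $2\cdot\mathbf 1[x\ne w_t]$. Then $z^*=T$ if the Subset Sum instance is solvable, and $z^*\ge T+1$ otherwise.

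Finally, $k$ cannot be part of the input. Given a Set Cover instance, use a binary variable $x_{e,S}$ for each element $e$ of each set $S$. Require $\sum_Sx_{e,S}=1$ for each $e$, and charge $\mathbf 1[\sum_ex_{e,S}>0]$ for each $S$. The matrix is a bipartite incidence matrix together with an identity matrix, so it is TU. Hence even a single stage has no constant-factor approximation unless P = NP [14].

## 3. The algorithm

Fix $0<\epsilon\le1$. Let $q$ be the least integer with $2^q\ge2(T+1)/\epsilon$, and let $K=1+2^{-q}$. Then $K^{T+1}\le e^{\epsilon/2}\le1+\epsilon$.

For an integer $n\ge0$, let $\mathrm{fl}(n)$ be obtained by setting all but the $q+1$ leading binary digits of $n$ to zero. The map $\mathrm{fl}$ is nondecreasing and satisfies $\mathrm{fl}(n)\le n\le K\,\mathrm{fl}(n)$. It takes $O(2^q\log(V+2))$ values on $[0,\dots,V]$.

Let $Q$ be the product of the denominators of all probabilities. For a node $v$ of stage $t$, put $h(v)=T+1-t$. For nonnegative multiples $u$ of $Q^{-h(v)}$, define $\mathrm{fl}_v(u)=Q^{-h(v)}\mathrm{fl}(Q^{h(v)}u)$. Given approximations $\hat z$ at the next stage, let
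$$F_v(I,x)=\sum_dp_d\Big[\sum_j\mathrm{fl}\big(\varphi_{j,d}(\ell_j(I,x))\big)+\hat z_{v_d}(f_v(I,x,d))\Big].\tag{3.1}$$

**Algorithm 1.** Approximation of a unimodal DP.

1. At each terminal node $v$, set $\hat z_v\leftarrow\mathrm{fl}\circ g_v$.
2. For $t=T,\dots,1$ and each node $v$ of stage $t$, compute the following functions on $\mathcal S_v$:
   - $\bar z_v(I)\leftarrow\min_{x\in\mathcal A_v(I)}F_v(I,x)$, together with a minimizer $\pi_v(I)$;
   - $e_v(I)\leftarrow\max\{\min_{J\le I}\bar z_v(J),\ \min_{J\ge I}\bar z_v(J)\}$;
   - $\hat z_v(I)\leftarrow\mathrm{fl}_v(e_v(I))$.
3. Return $\hat z$ and the policy $\pi$.

The function $e_v$ is the maximum of a nonincreasing and a nondecreasing function. Hence $e_v$ and $\hat z_v$ are unimodal. Moreover, $e_v\le\bar z_v$ and $\min e_v=\min\bar z_v$. Define
$$\mu_v=\min_I\hat z_v(I),\qquad \nu_v=\sum_dp_d\,\mu_{v_d}.$$

**Proposition 3.1.** *At every nonterminal node $v$ and for all $I'\le I\le I''$ in $\mathcal S_v$,*
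$$\bar z_v(I)+\nu_v\le\bar z_v(I')+\bar z_v(I'').$$

It follows that $\bar z_v-e_v\le\min\bar z_v-\nu_v$. In words, the error made at a stage is at most the amount by which that stage raises the minimum of the approximate value function. These increases telescope, which is why the loss does not grow with $T$.

**Proposition 3.2.** *For fixed $k$, Algorithm 1 can be implemented in deterministic time polynomial in the input size and $1/\epsilon$. Each $\hat z_v$ is returned as a step function and each $\pi_v$ as a piecewise affine function.*

**Theorem 3.3.** *Fix $k$. Given a unimodal DP with action dimension $k$, let $C_v(I)$ be the expected cost of the policy returned by Algorithm 1, starting from node $v$ and level $I$. Then*
$$\hat z_v(I)\le z_v(I)\le C_v(I)\le(1+\epsilon)\big(\hat z_v(I)+\mu_v\big)\le(1+\epsilon)\Big(z_v(I)+\min_Jz_v(J)\Big).$$
*Consequently, a $(2+\epsilon)$-approximate value and policy can be computed in time polynomial in the input size and $1/\epsilon$.*

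## 4. Hardness of approximation

**Theorem 4.1.** *Fix $k\ge1$ and $0<\delta<1/2$. Let $r=\max\{k,3\}$ and $\rho_k=2r/(r+1)$. For unimodal DPs with action dimension $k$, it is PSPACE-hard to distinguish*
$$z^*=\frac1r\qquad\text{from}\qquad z^*\ge\frac{\rho_k-\delta}{r}.$$
*This holds* (a) *for linear DPs, and* (b) *for independent DPs. In both cases the only nonzero cost is the terminal cost $\mathbf 1[I\ne0]$.*

Thus a polynomial-time approximation of $z^*$ within a constant below $\rho_k$ implies P = PSPACE. The cost of a policy in these instances is a probability and can be estimated by simulation. Finding an efficiently executable policy with such a guarantee in polynomial time would therefore imply BPP = PSPACE.

We reduce from the following *subset sum game*. We are given nonzero integers $w_1,\dots,w_n$ and an integer $W$, and each index is marked *controlled* or *random*. Bits $\chi_1,\dots,\chi_n$ are fixed in order. Random bits are fair coins, and controlled bits are chosen by a player who sees the earlier bits. The player wins if $\sum_iw_i\chi_i=W$. The next lemma is a routine consequence of IP = PSPACE.

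**Lemma 4.2.** *For every fixed $0<\eta<1$, it is PSPACE-hard to distinguish games that can be won with probability 1 from games that cannot be won with probability above $\eta$.*

The reduction has four phases. The first plays the game. It produces an integer if the player wins honestly, and otherwise is likely to produce a number whose denominator has a large prime factor. The second and third phases shrink the set of acceptable integers, first to constant size and then to size $r$. The fourth charges $1/r$ on these $r$ integers and at least $2/r$ elsewhere.

Fix an integer $H\ge\max\{r,4/\delta\}$ and apply Lemma 4.2 with $\eta=1/H$. For $i\ge0$ let
$$n_i=2^iH,\qquad B_i=4n_i2^{2^i},\qquad G_i=[0,\dots,B_i^2-1].$$
Then $B_{i-1}^2=n_iB_i$ for $i\geq 1$.

Let $P$ be the larger of a constant $P_0=P_0(H,r)$ and $H$ times the encoding length of the game. In particular, $P\ge Hn$. Put $L=\lceil2\log P\rceil$. We take $P_0$ large enough to ensure $L\le P/H$, and impose one more condition on it in section 4.3.

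### 4.1. Rounds and spoiled numbers

We describe the construction in terms of a rational *position* $y$. It is stored as the level $I=\lambda y$, where the *scale* $\lambda$ is a positive integer attached to the node.

A *round* consists of integers $\xi^-\le\xi^+$ and a list of integer triples $(\alpha_j,\beta_j,\gamma_j)$ with $\beta_j\ne0$. The controller picks $\xi\in[\xi^-,\xi^+]$, an index $j$ is drawn uniformly, and the new position is
$$y_j=\alpha_jy+\beta_j\xi+\gamma_j.$$

To implement a round, put $\Pi=\prod_j|\beta_j|$ and take $\lambda'=\Pi\lambda$ as the new scale. The action is an integer $x\in[\lambda'\xi^-,\dots,\lambda'\xi^+]$, which represents $\xi=x/\lambda'$. Define the integer forms $\ell_j(I,x)=(\Pi\alpha_j/\beta_j)I+x$. Then
$$\lambda'y_j=\beta_j\,\ell_j(I,x)+\lambda'\gamma_j.\tag{4.1}$$

In case (b) of Theorem 4.1, a round is one stage, with the monotone map $\tau_j$ given by (4.1). In case (a) it is two linear stages. The first moves to level $\ell_j(I,x)$ and to a node that records $j$. The second has no choice of action and applies $I\mapsto\beta_jI+\lambda'\gamma_j$. The index $j$ is then forgotten, unless we say otherwise.

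Unused action coordinates are fixed to zero. State spaces and the ranges of the transition forms are chosen stage by stage, large enough to impose no constraints.

A rational number is *spoiled* if its reduced denominator has a prime factor greater than $P$. The unspoiled numbers form the ring $\mathbb Z[1/P!]$. A round is *separating* if $0<|\alpha_i\beta_j-\alpha_j\beta_i|\le P$ for all $i\ne j$.

**Lemma 4.3.** *If a separating round starts from a spoiled position, then for every action at most one outcome gives an unspoiled position.*

### 4.2. Playing the game

Let $\Omega=|W|+\sum_i|w_i|$, and put
$$R=1+\Omega\,P!\prod_i|w_i|,\qquad M=R\cdot P!.$$
Then $R>\Omega$, and $R$ is coprime to $P!$ and to every $w_i$. Choose $\bar w_i\in[1,\dots,M]$ with $\bar w_i\equiv w_i\pmod R$ and $\bar w_i\equiv1\pmod{P!}$. Each $\bar w_i$ is coprime to $M$.

*Phase 1.* Start at position $R-W$ with scale 1, and process $i=1,\dots,n$. If $i$ is random, add $0$ or $\bar w_i$ to the position with equal probability. If $i$ is controlled, play the round
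$$\xi\in[0,1],\qquad y_j=y+(\bar w_i+jM)\xi,\qquad j=0,\dots,P-1.$$
At the end, multiply the scale by $R$ and leave the level unchanged. This replaces the final position $y$ by $Y=y/R$.

**Lemma 4.4.** *If the game can be won with probability 1, some policy guarantees $Y\in G_L$. If it cannot be won with probability above $1/H$, then under every policy $Y$ is spoiled with probability at least $1-2/H$.*

### 4.3. Shrinking the target set

*Phase 2.* For $i=L,\dots,1$, play the round
$$\xi\in[0,B_i-1],\qquad y_j=\xi+j(y-B_i\xi),\qquad j=0,\dots,\min\{n_i,P\}-1.$$
The intended action splits $y$ into two digits in base $B_i$, and the outcome combines them at random. The *target set* after this phase is $G_0$, which has the constant size $N_0=64H^2$.

For a set $G$ of $N\ge3$ integers $s_1<\dots<s_N$, choose integers $\xi_1,\dots,\xi_N$ such that the slopes $(\xi_j-\xi_i)/(s_j-s_i)$, $i<j$, are all different. This is possible because each equality of two slopes is a nontrivial linear equation in the $\xi_i$. The *pair round* of $G$ has $\xi\in[\min_i\xi_i,\max_i\xi_i]$ and one outcome for each pair $i<j$:
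$$y_{ij}=(s_j-s_i)(\xi-\xi_i)-(\xi_j-\xi_i)(y-s_i).\tag{4.2}$$

Let $G^{ij}$ be the set of values of (4.2) at the $N$ points $(y,\xi)=(s_l,\xi_l)$. Points $i$ and $j$ both give zero. No other two points give the same value, since the slopes differ. Hence $|G^{ij}|=N-1$.

*Phase 3.* While the target set $G$ has $N>r$ elements, play its pair round. After outcome $(i,j)$, continue as follows.

- In case (a), the new target set is $G^{ij}$. The node records all outcomes of this phase, which requires only a constant number of nodes.
- In case (b), the new target set is $[0,\dots,N-2]$ and the new scale is $R$. We compose the transition with the following nondecreasing map of positions. The $l$th smallest element of $G^{ij}$ goes to $l-1$. A position outside $G^{ij}$ that exceeds exactly $l$ of its elements goes to $l-1+1/R$.

The pair rounds that occur depend only on $H$ and $r$. Their determinants are nonzero because the slopes differ. We take $P_0$ large enough that all of these rounds are separating.

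**Lemma 4.5.** *If $Y\in G_L$, some policy guarantees that Phase 3 ends in the current target set. If $Y$ is spoiled, then under every policy Phase 3 ends at a spoiled position with probability at least $(1-2/H)\frac{r-1}{r+1}$.*

### 4.4. The last stage

*Phase 4.* The target set $G$ now has $r$ elements. If $k\le3$, play the pair round of $G$, without the extra map of case (b), and stop.

If $k\ge4$, let $\sigma_1<\dots<\sigma_k$ be the levels that represent $G$. Let $X$ be an upper bound on $|I-\sigma_i|$ over all $i$ and all levels $I$ of the node. The action is a vector $x\in[0,\dots,X]^k$ subject to
$$\begin{aligned}
&\sum_{j>i}x_j\ge I-\sigma_i\quad(1\le i<k),&\qquad&\sum_{j<k}x_j\ge I-\sigma_k,\\
&\sum_{j<i}x_j\ge\sigma_i-I\quad(1<i\le k),&&\sum_{j>1}x_j\ge\sigma_1-I.
\end{aligned}\tag{4.3}$$
The final level is $x_j$ for a uniformly random $j$. All coefficient rows of $x$ have consecutive ones, so the matrix is TU. The action $(X,\dots,X)$ is always feasible.

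**Lemma 4.6.** *With terminal cost $\mathbf 1[I\ne0]$, the optimal cost of Phase 4 is $1/r$ from a position in $G$, and at least $2/r$ from any other position.*

These lemmas also give an unconditional limit on $K$-approximation sets. Let the state space at the start of Phase 2 include the positions between $0$ and $B_L^2$. The value function there equals $1/r$ at each $Y\in G_L$, and it is at least $(\rho_k-\delta)/r$ at each $Y+1/R$. For $K<\rho_k-\delta$, every $K$-approximation of it therefore has at least $2^{P^2}$ monotone pieces, although the instance has size polynomial in $P$.

## 5. Final remarks

Assume P $\ne$ PSPACE, and let $\theta_k$ be the infimum of the factors within which the value of a unimodal DP with action dimension $k$ can be approximated in polynomial time. We have shown that
$$2-\frac{2}{\max\{k,3\}+1}\le\theta_k\le2,\qquad\text{and hence}\qquad\lim_{k\to\infty}\theta_k=2.$$

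Two questions remain. We have not determined $\theta_k$ for any single $k$. Also, Theorem 4.1 treats linear DPs and independent DPs separately. For DPs that are both, we have the factor $2+\epsilon$ and have excluded an FPTAS, but we have not excluded a polynomial-time approximation scheme.

## Appendix A. Proofs

*Proof of Proposition 3.1.* Let $x'$ and $x''$ attain $\bar z_v(I')$ and $\bar z_v(I'')$. Consider the set of $x\in\mathbb R^k$ such that, for every $j$, the value $\ell_j(I,x)$ lies between $\ell_j(I',x')$ and $\ell_j(I'',x'')$.

This set is nonempty: if $I=(1-\theta)I'+\theta I''$ with $\theta\in[0,1]$, it contains $(1-\theta)x'+\theta x''$. It is defined by a TU matrix of rank $k$ with integer bounds, so it is a polytope and contains an integer point $x$. Since each $\mathcal R_j$ is contiguous, $x\in\mathcal A_v(I)$.

If $\psi$ is unimodal, $\psi\ge m$, and $y$ lies between $y'$ and $y''$, then
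$$\psi(y)+m\le\max\{\psi(y'),\psi(y'')\}+\min\{\psi(y'),\psi(y'')\}=\psi(y')+\psi(y'').$$
Apply this to each $\mathrm{fl}\circ\varphi_{j,d}$ with $m=0$, and to each $\hat z_{v_d}\circ\tau_d$ with $m=\mu_{v_d}$. Summing with the weights $p_d$ gives
$$F_v(I,x)+\nu_v\le F_v(I',x')+F_v(I'',x'').$$
Since $\bar z_v(I)\le F_v(I,x)$, the claim follows. ∎

*Proof of Proposition 3.2.* By backward induction, the values of $\bar z_v$ and $\hat z_v$ are nonnegative multiples of $Q^{-h(v)}$. They are at most $(1+T\Lambda)U$, where $\Lambda$ is the largest number of forms at a node. Thus all values have polynomial encoding length. The function $\hat z_v$ is unimodal and takes polynomially many values, so it is a step function with polynomially many pieces. This bound does not depend on the number of pieces at later stages.

The pieces of each rounded cost function are found by binary search on both sides of its given minimizer. The pieces of $\hat z_{v_d}\circ\tau_d$ are found by binary search on $\tau_d$. Collecting the terms of (3.1), we obtain
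$$F_v(I,x)=\sum_j\Psi_j(\ell_j(I,x)),$$
where $\Psi_j$ is an explicit step function on $\mathcal R_j$. Let $E_j$ be the set of integer endpoints of its pieces. The total $E=\sum_j|E_j|$ is polynomially bounded.

Choose $k$ indices $j$ with linearly independent rows $b_j$, and an endpoint $u_j\in E_j$ for each. The system $\ell_j(I,x)=u_j$ has determinant $\pm1$ in $x$. Its solution is therefore $x=\alpha I+\gamma$ with $\alpha,\gamma\in\mathbb Z^k$. Call this affine function of $I$ a *candidate*. There are at most $E^k$ candidates.

We claim that for every $I\in\mathcal S_v$, some candidate is feasible and optimal at $I$. Let $x^*$ be optimal. Consider the polytope of all real $x$ such that each $\ell_j(I,x)$ lies between the endpoints of the piece containing $\ell_j(I,x^*)$. A vertex of this polytope satisfies $k$ independent bounds with equality, so it is the value of a candidate at $I$. It is integer and feasible, and it has the same cost as $x^*$.

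Along a candidate, every $\ell_j$ is affine in $I$. Hence the candidate is feasible on a contiguous interval of levels, and its cost there is a step function with at most $E$ pieces. Sorting all breakpoints and taking minima gives $\bar z_v$ and $\pi_v$, with $O(E^{k+1})$ pieces. Two scans then give $e_v$. Rounding and merging equal adjacent pieces gives $\hat z_v$. ∎

*Proof of Theorem 3.3.* Rounding and passing to $e_v$ can only decrease a function. Induction with (2.1) therefore gives $\hat z_v\le z_v$. This proves the first and last inequalities. The second holds because $\pi$ is feasible.

Minimize the right-hand side of Proposition 3.1 over $I'\le I$ and over $I''\ge I$. The larger of the two minima is $e_v(I)$, and the smaller is $\min\bar z_v=\min e_v$. Hence
$$\bar z_v(I)+\nu_v\le e_v(I)+\min e_v\le K\big(\hat z_v(I)+\mu_v\big).\tag{A.1}$$

We show by induction on $h=h(v)$ that
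$$C_v(I)\le K^{h+1}\big(\hat z_v(I)+\mu_v\big).$$
For $h=0$ this follows from $g_v\le K\,\mathrm{fl}\circ g_v$. For $h\ge1$, put $x=\pi_v(I)$. The induction hypothesis and $\varphi_{j,d}\le K^h\,\mathrm{fl}\circ\varphi_{j,d}$ give
$$C_v(I)=\sum_dp_d\big[g_v(I,x,d)+C_{v_d}(f_v(I,x,d))\big]\le K^h\big(F_v(I,x)+\nu_v\big).$$
Since $F_v(I,x)=\bar z_v(I)$, inequality (A.1) completes the induction. The third inequality now follows from $K^{T+1}\le1+\epsilon$.

For the last assertion, run the algorithm with $\epsilon/2$, and use $\mu_v\le\hat z_v(I)$ and Proposition 3.2. ∎

*Proof of Lemma 4.2.* By Shamir's theorem [16], every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier, perfect completeness, and soundness error at most $\eta$. We may regard a transcript as a bit string of fixed polynomial length, with each position assigned in advance to the prover or to the coins. Make the prover's bits controlled and the coins random.

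By the Cook–Levin construction, a transcript is accepted exactly when auxiliary bits can be chosen to satisfy a certain 3-CNF formula. Append these as controlled bits. A clause with literals $l_1,l_2,l_3$ holds exactly when two further controlled bits $e,e'$ can be chosen with
$$l_1+l_2+l_3+e+e'-3=0.$$
Here the negation of a bit $\chi$ is written $1-\chi$.

Each left-hand side lies in $[-3,\dots,2]$. Multiply the $i$th equation by $6^i$ and add. The sum vanishes only if every term does, because a first nonzero left-hand side would have to be divisible by 6. We obtain one equation $\sum_iw_i\chi_i=W$, and the value of this game is the maximum acceptance probability.

Finally, delete the bits with coefficient zero. They can only supply the player with randomness, which does not change the value. ∎

*Proof of Lemma 4.3.* Suppose $y_i,y_j\in\mathbb Z[1/P!]$ with $i\ne j$. Then
$$(\alpha_i\beta_j-\alpha_j\beta_i)\,y=\beta_j(y_i-\gamma_i)-\beta_i(y_j-\gamma_j)\in\mathbb Z[1/P!].$$
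The coefficient of $y$ divides $P!$, so it is invertible in this ring. Hence $y$ is unspoiled. ∎

*Proof of Lemma 4.4.* Suppose every action $\xi$ is 0 or 1, and interpret these actions as the controlled bits. The final position $y$ is then a nonnegative integer with
$$y\equiv\sum_iw_i\chi_i-W\pmod R.$$
The right-hand side has absolute value at most $\Omega<R$. So $Y$ is an integer exactly when the game is won. Moreover,
$$Y\le2+nP\cdot P!<2^{2P^2}\le B_L^2.$$
This proves the first assertion.

Now consider any policy. Every coefficient $\bar w_i+jM$ is coprime to $M$. Hence so is every scale before the final rescaling, and so are the denominators of all positions and actions up to that point.

Suppose two outcomes $j\ne j'$ of a round both give integers. Then $(j-j')M\xi\in\mathbb Z$. Since $j-j'$ divides $P!$, the denominator of $\xi$ is coprime to $(j-j')M$. Thus $\xi\in\mathbb Z$, and then $y\in\mathbb Z$ as well.

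Call a round an *escape* if $y$ or $\xi$ is not an integer but the new position is. By the previous paragraph, each round is an escape with conditional probability at most $1/P$. So an escape occurs with probability at most $n/P\le1/H$.

The event that all actions are 0 or 1 and the game is won also has probability at most $1/H$. Indeed, a player can simulate the policy, drawing the indices $j$ privately and playing $\lfloor\xi\rfloor$.

Outside these two events there are two possibilities. If some action was fractional, the final $y$ is a noninteger whose denominator is coprime to $P!$. Then $y$ is spoiled, and so is $y/R$. Otherwise $y$ is an integer not divisible by $R$. Since $R$ is coprime to $P!$, the number $y/R$ is again spoiled. ∎

*Proof of Lemma 4.5.* In Phase 2, from $y\in G_i$ choose $\xi=\lfloor y/B_i\rfloor$. Both $\xi$ and $y-B_i\xi$ lie in $[0,\dots,B_i-1]$. Every outcome is then a nonnegative integer below $n_iB_i=B_{i-1}^2$, so it belongs to $G_{i-1}$. In Phase 3, from $y=s_l$ choose $\xi=\xi_l$. The new position belongs to the new target set by construction. This proves the first assertion.

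The rounds of Phase 2 have $\alpha_j=j$ and $\beta_j=1-jB_i\neq0$. Therefore $\alpha_j\beta_{j'}-\alpha_{j'}\beta_j=j-j'$, and these rounds are separating. By Lemma 4.3, a spoiled position becomes unspoiled during Phase 2 with probability at most
$$\sum_{i=1}^L\frac1{\min\{n_i,P\}}\le\sum_{i\ge1}\frac1{2^iH}+\frac LP\le\frac2H.$$

In Phase 3, a pair round with $N$ targets is separating and has $\binom N2$ outcomes. In case (b), the extra map sends spoiled positions to spoiled positions. This is because a spoiled position is not in $G^{ij}$, and $l-1+1/R$ is spoiled. Hence a spoiled position remains spoiled throughout Phase 3 with probability at least
$$\prod_{N=r+1}^{N_0}\Big(1-\frac2{N(N-1)}\Big)=\prod_{N=r+1}^{N_0}\frac{(N-2)(N+1)}{(N-1)N}=\frac{r-1}{r+1}\cdot\frac{N_0+1}{N_0-1}>\frac{r-1}{r+1}.$$
Combining the two phases proves the second assertion. ∎

*Proof of Lemma 4.6.* Let $k\le3$. The three expressions (4.2) vanish on the three side lines of the triangle with vertices $(s_l,\xi_l)$. This triangle is nondegenerate because the slopes differ. The expected cost is one third of the number of these lines that do not contain $(y,\xi)$. A vertex lies on exactly two of the lines, and every other point lies on at most one. The controller can reach a vertex exactly when $y\in G$.

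Let $k\ge4$. The expected cost is $1/k$ times the number of nonzero coordinates of $x$. If $x$ vanishes outside coordinate $i$, the two constraints in (4.3) that involve $\sigma_i$ have left-hand side zero. They force $I=\sigma_i$. In particular, $x=0$ is never feasible, and at least two coordinates are nonzero unless $I\in\{\sigma_1,\dots,\sigma_k\}$.

Conversely, let $I=\sigma_i$. Every constraint in (4.3) with a positive right-hand side contains $x_i$. So the action with $x_i=X$ and all other coordinates zero is feasible. ∎

*Proof of Theorem 4.1.* The construction has $O(n+L+N_0)$ stages, each with polynomially many nodes and outcomes. The numbers $R$, $M$, and $B_i$ have polynomial encoding length, because $\log P!=O(P\log P)$ and $2^L\le2P^2$.

Every scale is a product of polynomially many numbers of polynomial length. The same bound on length then holds for all coefficients and action ranges. Each stage increases the encoding length of the levels by at most a fixed polynomial. Hence the DP can be constructed in polynomial time. It satisfies Definition 2.1, and it is linear in case (a) and independent in case (b).

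If the game can be won with probability 1, Lemmas 4.4–4.6 give $z^*=1/r$.

Suppose instead that it cannot be won with probability above $1/H$. By Lemmas 4.4 and 4.5, under every policy Phase 4 starts at a spoiled position with probability at least
$$\Big(1-\frac2H\Big)^2\,\frac{r-1}{r+1}\ \ge\ \frac{r-1}{r+1}-\delta.$$
A spoiled position is not in the target set, which consists of integers. Lemma 4.6 now gives
$$z^*\ge\frac1r\Big(1+\frac{r-1}{r+1}-\delta\Big)=\frac{\rho_k-\delta}{r}.\qquad∎$$
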